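# Exact Worst-Case Rates of Level-Value Methods for Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how fast the minimum of a Lipschitz function on a convex body in $\mathbb R^n$ can be approached from exact integrals over its level sets. The worst-case linear rate of the level-value estimation method (LVEM) of Peng, Wu and Zheng is shown to be the root of $r^{n+1}+r^{n/2+1}=1$. That of the older integral level-set method is the root of $r^{n+1}+r^n=1$, so LVEM has the better worst case exactly when $n\ge3$. We then consider all deterministic methods that use the level-set moments of order at most $p$ and never pass below the optimal value. For every $n$ and $p\ge1$ we determine their best worst-case rate, in terms of a Perron root, and give an algorithm attaining it. For $p=2$ this algorithm is LVEM with its step doubled. For fixed $n$ and $p\to\infty$, the best rate is asymptotic to $(n\log p/p)^2$.

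**Keywords:** Global Optimization; Level-Value Estimation; Variance Function; Worst-Case Rate; Moment Problem; Perron Root.

## 1 Introduction

Our subject is the problem

$$c^*=\min_{x\in D}f(x). \tag{1.1}$$

We fix some notation.

- $\nu$: Lebesgue measure.
- $H_c$: the level set $\{x\in D: f(x)\le c\}$.
- $M_j(c)$: the moment $\int_{H_c}(c-f)^j\,d\nu$.
- $m=M_1$ and $v=M_2$: the mean deviation function and the variance function.
- $\operatorname{spr}W$: the spectral radius of a matrix $W$.

The standing assumptions are:

1) $D\subset\mathbb R^n$ is compact and convex, with nonempty interior and diameter $\Delta$.

2) $f$ belongs to the class $\mathcal F$ of $L$-Lipschitz functions on $D$, where $L>0$. The initial level $c_0$ is a value of $f$.

Integral methods solve (1.1) by lowering a level value. The integral level-set method (ILSM) of Chew and Zheng [2] and the method LVEM of Peng, Wu and Zheng [1] are, respectively,

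$$c_{k+1}=c_k-\frac{m(c_k)}{M_0(c_k)},\qquad c_{k+1}=c_k-\frac{v(c_k)}{2m(c_k)}. \tag{1.2}$$

They are Newton's method for $m$ and for $v$. Convergence of LVEM is proved in [1], without a rate. On a cone, where $M_0(c)$ is proportional to $(c-c^*)^n$, the two methods multiply the error by $n/(n+1)$ and $(n+1)/(n+2)$. So the method with the higher moment is the slower one there. Does the variance function bring any gain in the worst case, and what is the largest gain that a given number of moments can bring?

To make this precise, call a deterministic rule a *level method of order $p$* if it computes $c_{k+1}$ from the numbers $c_i$ and $M_j(c_i)$, $i\le k$, $j\le p$. The rule may depend on $D$ and $L$. It is *safe* if $c_k\ge c^*$ for all $f\in\mathcal F$, all $c_0$ and all $k$, so that its level sets are never empty. Both methods (1.2) are safe. The *worst-case rate* of a safe method is

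$$\sup_{f,\,c_0}\ \limsup_{k\to\infty}\,(c_k-c^*)^{1/k}.$$

Phu and Hoffmann [3] studied the function $m$ for summable objectives. Hichert, Hoffmann and Phu [4] showed that the integral method can be very slow and proposed to accelerate it by extrapolation. For Newton's method on an increasing convex function $\varphi$, Radzik [5] used the inequality

$$\frac{\varphi(c_{k+1})}{\varphi(c_k)}+\frac{\varphi'(c_{k+1})}{\varphi'(c_k)}\le1;$$

see also [6]. Together with the weighted arithmetic–geometric mean inequality, this already yields the correct upper bound on the rate of ILSM. For LVEM the same argument gives only the root of $r^{n+2}+r^{n+1}=1$, which is not sharp.

Wang, Chen and Xia [7] determined minimax rates for concave root finding with slopes bounded away from zero. That hypothesis fails here, since $v'(c^*)=0$. Lasserre [8] obtained upper bounds for $c^*$ from $p$ moments of $f$ over the whole of $D$, and Slot and Laurent [9] proved that their error is $O(\log^2p/p^2)$ for polynomial $f$. In our terms, this is an estimate for a single step. We know of no earlier exact rate for LVEM, and of no lower bound for all safe level methods.

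We prove that the best worst-case rate of order $p$ is the root $r_p$ of $r^n\Lambda_p(r)=1$, where $\Lambda_p(r)$ is the infimum of the Perron roots of an explicit family of interpolation matrices. The main difficulty is that a slow sequence of levels might be irregular. We show by a convexity argument that geometric sequences are the worst. The argument extends the log-convexity idea of Kingman [10] to the interpolation nodes and the step lengths.

Section 2 reduces the problem to measures on an interval. Section 3 gives the rate of LVEM and of its over-relaxations. Section 4 contains the convexity argument, and Section 5 the optimal algorithm and the lower bound. Section 6 evaluates the rates, and Section 7 discusses the scope of the results.

## 2 The distribution of the objective function

The algorithms below commute with increasing affine changes of $f$. In proving upper bounds we therefore replace $f$ by $(f-c^*)/(L\Delta)$. We also replace $\nu$ by $\nu/\nu(D)$. The distribution $\mu$ of $f$ is then a probability measure on $[0,1]$. If $\mu_c$ denotes its restriction to $[0,c]$, then $M_j(c)=\int(c-t)^j\,d\mu_c(t)$.

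For a minimizer $x^*$, the set $H_c$ contains $x^*+c(D-x^*)$. Hence

$$\mu[0,c]\ge c^n,\qquad 0\le c\le1. \tag{2.1}$$

For lower bounds we construct a measure first and a function afterwards. Let $\kappa$ be the measure $nt^{n-1}dt$ on $[0,1]$.

**Lemma 2.1** Let $0\le a<1$, $0<r<1$ and $\epsilon>0$. Let $\mu$ be a probability measure on $[a,1]$ such that $\mu\ge\epsilon\kappa$ on $[a,1]$ and $\mu[0,c]\le(c/r)^n$ for all $c\ge0$. Then $\mu$ is the distribution of a quasi-convex function on $D$ with minimum $a$ and maximum $1$. This function has a Lipschitz constant depending only on $D,r,\epsilon$.

**Proof:** The function $U(c)=\mu[0,c]^{1/n}$ is increasing on $[a,1]$. Almost everywhere there,

$$U'(c)\ge\epsilon c^{n-1}(c/r)^{1-n}=\epsilon r^{n-1}.$$

So $g(u)=\min\{c\in[a,1]:U(c)\ge u\}$ is nondecreasing on $[0,1]$ and has Lipschitz constant $1/(\epsilon r^{n-1})$. Also $g(0)=a$ and $g(1)=1$.

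Let $|x|_D$ be the gauge of $D$ about a fixed interior point. It is convex and Lipschitz, and $\{|x|_D\le u\}$ has relative volume $u^n$. The function $g(|x|_D)$ has the required properties. ∎

Multiplication by a constant depending only on $D,L,r,\epsilon$ puts these functions in $\mathcal F$. When using the lemma, we measure levels in units of this constant.

For $0<r<1$, define the operator $S$ on measures by

$$\int\varphi\,d(S\eta)=r^n\int\varphi(rt)\,d\eta(t).$$

Let $\kappa_0$ be the restriction of $\kappa$ to $(r,1]$, so that $\kappa=\sum_{j\ge0}S^j\kappa_0$. Suppose that a probability measure has the form

$$\mu=\sum_{j\ge0}S^j\tau,\qquad \tau\text{ carried by }(r,1],\quad\tau\ge\epsilon\kappa_0. \tag{2.2}$$

Then $\mu\ge\epsilon\kappa$, $\mu_{r^k}=S^k\mu$ and $\mu[0,r^k]=r^{nk}$. Thus Lemma 2.1 applies to it with $a=0$.

## 3 Algorithm LVEM and its exact rate

We include a step factor $\omega\in[1,2]$. The method of [1] is the case $\omega=1$.

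**Algorithm 3.1: LVEM with factor $\omega$**

**step 1.** Take $c_0\in f(D)$ and set $k:=0$.

**step 2.** If $m(c_k)=0$, then $c_k=c^*$; keep this level from now on.

**step 3.** Otherwise set $c_{k+1}=N(c_k)$, where $N(c)=c-\omega v(c)/(2m(c))$. Increase $k$ and repeat step 2.

**Lemma 3.1** On $(c^*,\infty)$ the map $N$ is nondecreasing, and $c^*\le N(c)<c$.

**Proof:** The bounds follow from $0<v\le(c-c^*)m$. The map $N$ is locally Lipschitz. Almost everywhere we have $v'=2m$ and $m'=M_0$. Since $vM_0\ge m^2$,

$$N'=1-\omega+\frac{\omega vM_0}{2m^2}\ge1-\frac\omega2\ge0.\qquad∎$$

Let $\rho_\omega\in(0,1)$ be the unique root of

$$r^{n+1}+r^{n/2+1}+(\omega-1)r^{n/2}=1. \tag{3.1}$$

**Theorem 3.2** For $1\le\omega\le2$, Algorithm 3.1 has worst-case rate $\rho_\omega$. More precisely:

1) For every $f\in\mathcal F$ and every $k$, we have $c_k-c^*\le2L\Delta\,\rho_\omega^k$.

2) For every $0<r<\rho_\omega$ there is a nonconstant $f\in\mathcal F$ such that the start $c_0=\max f$ gives $c_k-c^*\ge(c_0-c^*)r^k$ for all $k$.

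**Proof:** Both parts use one identity. Given a level $c$ and $h,A,B>0$, put $z=hB/A$ and

$$A^+=(\omega-1+z)A,\qquad B^+=(1+\omega/z)B. \tag{3.2}$$

Write $s=c-t$, $Q(t)=A+Bs$ and $Q^+(t)=A^++B^+(s-h)$. Then $Q^+=B^+s-A$, and therefore

$$(Q^+)^2-Q^2=\frac{A(B+B^+)}{h}\,(\omega s^2-2hs). \tag{3.3}$$

For $0<r\le1$, let $z(r)$ be the unique positive solution of $\omega-1+z=r(1+\omega/z)$, and let $\lambda(r)$ be the common value of the two sides. Eliminating $z$ shows that $\lambda(r)$ is the positive root of

$$\lambda^2=(\omega-1+r)\lambda+r. \tag{3.4}$$

Hence $\lambda$ is increasing, and (3.1) says that $\lambda(\rho)=\rho^{-n/2}$, where $\rho=\rho_\omega$.

1) The functions $\log(\omega-1+z)$ and $\log(1+\omega/z)$ are convex in $\log z$, and their derivatives have opposite signs. Choose $\beta\in(0,1)$ so that their combination with weights $1-\beta$ and $\beta$ is stationary at $z(\rho)$. This point is then a global minimum, which means

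$$(\omega-1+z)^{1-\beta}(1+\omega/z)^\beta\ge\rho^{-n/2-\beta}\qquad(z>0). \tag{3.5}$$

Normalize as in Section 2 and suppose $c_k>0$. Start with $A_0=1-\beta$, $B_0=\beta$, and apply (3.2) successively with $c=c_i$ and $h=c_i-c_{i+1}$. This produces the functions $Q_i(t)=A_i+B_i(c_i-t)$.

By the definition of the step, the right side of (3.3) has integral zero against $\mu_{c_i}$. Thus

$$\int Q_{i+1}^2\,d\mu_{c_{i+1}}\le\int Q_{i+1}^2\,d\mu_{c_i}=\int Q_i^2\,d\mu_{c_i}.$$

Since $0\le Q_0\le1$ on $[0,c_0]$, it follows that $\int Q_k^2\,d\mu_{c_k}\le1$.

For $t\le c_k/2$, the weighted arithmetic–geometric mean inequality and (3.5) give

$$Q_k(t)\ge\Big(\frac{A_k}{A_0}\Big)^{1-\beta}\Big(\frac{B_k}{B_0}\Big)^\beta(c_k-t)^\beta\ge\rho^{-k(n/2+\beta)}(c_k/2)^\beta.$$

By (2.1) we obtain $(\rho^{-k}c_k/2)^{n+2\beta}\le1$, which is assertion 1).

2) Take $c=1$, $A=h=1-r$ and $B=z(r)$. Then $Q^+(t)=\lambda(r)Q(t/r)$. Since $Q^+(1)<0<Q^+(r)$, the function $Q^+$ has a zero $u\in(r,1)$. The measure $\eta=\sum_{j\ge0}S^j\delta_u$ satisfies $\eta=\delta_u+S\eta$, so

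$$\int(Q^+)^2d\eta=r^n\lambda(r)^2\int Q^2d\eta<\int Q^2d\eta .$$

By (3.3), $\int(\omega s^2-2hs)\,d\eta<0$. This remains true for $\eta+\epsilon\kappa$ when $\epsilon>0$ is small.

After normalization, this last measure has the form (2.2). Let $f$ be the function given by Lemma 2.1. The strict inequality says that $N(1)>r$. From $\mu_{r^k}=S^k\mu$ we get $N(r^k)=r^kN(1)>r^{k+1}$. Lemma 3.1 and induction now give $c_k\ge r^k$. ∎

**Remark 3.1.** By monotonicity of $N$, assertion 1) also holds for any sequence with $c^*\le c_{k+1}\le N(c_k)$, where $N(c^*)=c^*$. For example, estimate $v$ and $m$ from one importance sample, as in [1], and suppose $\hat m>0$. The level $c_k-\hat v/\hat m$ is a weighted mean of values of $f$, so it is at least $c^*$. These levels obey the bound for as long as $\hat v/\hat m\ge(\omega/2)\,v/m$ at each step.

## 4 Interpolation matrices and averaging of the levels

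Fix $p\ge1$. A *block* is a tuple $\mathbf t=(t_0<t_1<\dots<t_p)$. Its Lagrange polynomials are

$$\ell_i(x)=\prod_{l\ne i}\frac{t_l-x}{t_l-t_i}.$$

On $(-\infty,t_0)$, the function $(-1)^i\ell_i$ is positive and decreasing. For a function $R$, and a second block $\mathbf t'$ with $t'_p\le t_0$, define

$$P_{\mathbf t}R=\sum_{i\text{ even}}R(t_i)\,\ell_i,\qquad W(\mathbf t,\mathbf t')=\big(\ell_i(t_j')\big)_{i,j\text{ even}}.$$

The matrix $W$ is nonnegative. For $0<r<1$, put

$$\Lambda_p(r)=\inf_{r<t_0<\dots<t_p<1}\operatorname{spr}W(\mathbf t,r\mathbf t). \tag{4.1}$$

We give a point $t\in(a,b)$ the *coordinate* $y=(t-a)/(b-t)$. Suppose that $\mathbf t$ lies in $(a,a+h)$ and $\mathbf t'$ in $(a-\theta h,a)$, with coordinate vectors $y$ and $y'$ in these intervals. Then

$$t_l-t_j'=h\Big(\frac{y_l}{1+y_l}+\frac\theta{1+y_j'}\Big),\qquad t_l-t_i=\frac{h(y_l-y_i)}{(1+y_l)(1+y_i)}.$$

Consequently

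$$W(\mathbf t,\mathbf t')_{ij}=\Big(\frac{1+y_i}{1+y_j'}\Big)^pV_{ij}(y,y',\theta),\qquad V_{ij}=\prod_{l\ne i}\frac{y_l(1+y_j')+\theta(1+y_l)}{|y_l-y_i|}. \tag{4.2}$$

In particular,

$$\Lambda_p(r)=\inf_{0<y_0<\dots<y_p}\operatorname{spr}V(y,y,r). \tag{4.3}$$

**Lemma 4.1** The following properties hold.

1) Each $\log V_{ij}$ is jointly convex in $(\log y,\log y',\log\theta)$.

2) $\Lambda_p$ is continuous and nondecreasing, and $\Lambda_p(r)\ge(1+r)^p$.

3) The equation $r^n\Lambda_p(r)=1$ has exactly one root $r_p\in(0,1)$.

**Proof:** 1) In the logarithmic variables, each numerator in $V_{ij}$ is a sum of exponentials of linear forms, so it is log-convex. Each denominator is log-concave, because $\log(e^a-e^b)=a+\log(1-e^{b-a})$ is concave on $\{a>b\}$.

2) For $r<r'$ we have, entrywise,

$$V(y,y,r)\le V(y,y,r')\le(r'/r)^pV(y,y,r).$$

The same inequalities hold for $\Lambda_p$. The spectral radius in (4.1) is at least the diagonal entry

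$$\ell_0(rt_0)=\prod_{l\ge1}\frac{1-rt_0/t_l}{1-t_0/t_l}.$$

Each factor is at least $1+r$, since $t_0/t_l>r$.

3) By 2), the function $r^n\Lambda_p(r)$ increases strictly and continuously from $0$ to a limit of at least $2$. ∎

The next lemma compares an arbitrary sequence of levels with a geometric one.

**Lemma 4.2** Let $K\ge1$ and $1\ge c_0>\dots>c_K>0$. For $0\le k<K$, let $\mathbf t^k$ be a block in $[c_{k+1},c_k]$. Put $R_0=1$ and $R_{k+1}=P_{\mathbf t^k}R_k$. Then each $R_k$ is nonnegative and nonincreasing on $(-\infty,c_k]$. Moreover,

$$R_K(x)\ge\Lambda_p(r)^K\quad\text{for }x\le c_K/2,\qquad\text{where } r=(c_K/2)^{1/K}.$$

**Proof:** The first assertion follows by induction from the properties of the $\ell_i$. For the second, continuity allows us to assume that each block is interior to its interval.

Put $h_k=c_k-c_{k+1}$ for $k<K$. Append the interval $(c_K-h_K,c_K)$, where $h_K=h_0c_K/2\le c_K/2$. In it take the block $\mathbf t^K$ with the same coordinates as $\mathbf t^0$. The coordinate vectors thus satisfy $y^K=y^0$, and the $K$ ratios $\theta_k=h_{k+1}/h_k$ have geometric mean $r$.

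The column sums of the product $W(\mathbf t^0,\mathbf t^1)\cdots W(\mathbf t^{K-1},\mathbf t^K)$ are the numbers $R_K(t_j^K)$, $j$ even. They are at most $R_K(x)$. If $\lambda^K$ denotes the spectral radius of the product, we therefore have $\lambda^K\le R_K(x)$.

Put $V^k=V(y^k,y^{k+1},\theta_k)$. By (4.2) and $y^K=y^0$, the product is similar to $V^0\cdots V^{K-1}$. Let $w^K$ be a positive Perron vector of the latter, and define $w^k=\lambda^{-1}V^kw^{k+1}$. Then $w^0=w^K$.

Let $\bar y$ and $\bar w$ be the componentwise geometric means of $y^k$ and $w^k$ over $0\le k<K$. They are also the geometric means of $y^{k+1}$ and $w^{k+1}$, and the components of $\bar y$ are strictly increasing. By Lemma 4.1 and Hölder's inequality,

$$\sum_jV_{ij}(\bar y,\bar y,r)\bar w_j\le\sum_j\prod_k\big(V^k_{ij}w_j^{k+1}\big)^{1/K}\le\prod_k\Big(\sum_jV^k_{ij}w_j^{k+1}\Big)^{1/K}=\lambda\bar w_i.$$

Hence $\operatorname{spr}V(\bar y,\bar y,r)\le\lambda$, and (4.3) gives $\Lambda_p(r)\le\lambda$. ∎

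## 5 An optimal algorithm and its convergence

For odd $p$, the following algorithm restarts Lasserre's bound [8] on the current level set. In classical terms, the new level is the smallest node of a Gauss rule for odd $p$, and of a Gauss–Radau rule for even $p$; see [12].

**Algorithm 5.1: level-value estimation of order $p$**

**step 1.** Take $c_0\in f(D)$ and set $k:=0$.

**step 2.** If $m(c_k)=0$, keep this level from now on.

**step 3.** Otherwise let $\psi(t)=1$ for odd $p$, and $\psi(t)=c_k-t$ for even $p$. Set

$$c_{k+1}=\inf_q\frac{\int_{H_{c_k}}f\,\psi(f)\,q(f)^2\,d\nu}{\int_{H_{c_k}}\psi(f)\,q(f)^2\,d\nu}, \tag{5.1}$$

where $q$ runs over the real polynomials of degree at most $\lfloor(p-1)/2\rfloor$ for which the denominator is nonzero. Increase $k$ and repeat step 2.

Formula (5.1) is a generalized eigenvalue problem whose data are $c_k$ and $M_0(c_k),\dots,M_p(c_k)$. Each quotient is a weighted mean of $f$, so the method is safe. The choice $q=1$ shows that $c_{k+1}<c_k$ in step 3. For $p=1$ the method is ILSM, and for $p=2$ it is Algorithm 3.1 with $\omega=2$.

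We write $\eta\equiv\eta'$ if two signed measures have the same moments of orders $0,\dots,p$.

**Lemma 5.1** With the normalization of Section 2, let $b=c_k>0$ and $a=c_{k+1}$. Let $R$ be a polynomial of degree at most $p$, nonnegative on $[a,b]$. Then there is a block $\mathbf t$ in $[a,b]$ such that

$$\int P_{\mathbf t}R\,d\mu_a\le\int R\,d\mu_b.$$

**Proof:** We use the Markov–Lukács theorem [11, §1.21]. It writes a polynomial of degree at most $p$, nonnegative on $[a,b]$, as a sum of terms of degree at most $p$ of the following forms:

- $(t-a)q^2$ and $(b-t)q^2$, if $p$ is odd;
- $(t-a)(b-t)q^2$ and $q^2$, if $p$ is even.

Every such term has nonnegative integral against $\mu_b$. For terms with the factor $t-a$ this follows from (5.1), and the other terms are nonnegative on $[0,b]$.

The convex cone generated by the vectors $(1,t,\dots,t^p)$, $t\in[a,b]$, is closed. By separation, it contains the moment vector of $\mu_b$. It also contains that of $\mu_b-\mu_a$. So there are nonnegative measures $\sigma\equiv\mu_b$ and $\tau\equiv\mu_b-\mu_a$ on a finite set $X\subset[a,b]$. We may assume that $X$ has at least $p+1$ points.

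Consider the linear program

$$\min\Big\{\int R\,d\sigma':\ \sigma',\tau'\ge0\text{ on }X,\ \ \sigma'-\tau'\equiv\mu_a\Big\}.$$

The pair $(\sigma,\tau)$ is feasible, so the optimal value lies between $0$ and $\int R\,d\mu_b$. Take a basic optimal solution. The columns belonging to its positive variables are linearly independent. Hence $\sigma'$ and $\tau'$ have disjoint supports, with at most $p+1$ points in total.

Extend these points to a block $\mathbf t\subset X$. The mass of $\sigma'-\tau'$ at $t_i$ equals $\int\ell_i\,d\mu_a$. This is nonnegative for even $i$ and nonpositive for odd $i$. Therefore

$$\int R\,d\sigma'=\sum_{i\text{ even}}R(t_i)\int\ell_i\,d\mu_a=\int P_{\mathbf t}R\,d\mu_a.\qquad∎$$

**Theorem 5.2** For every $f\in\mathcal F$ and every $K$, Algorithm 5.1 satisfies

$$c_K-c^*\le2L\Delta\,r_p^K.$$

**Proof:** Normalize, and suppose $K\ge1$ and $c_K>0$. Starting from $R_0=1$, choose blocks $\mathbf t^k$ by Lemma 5.1 and set $R_{k+1}=P_{\mathbf t^k}R_k$. The nonnegativity needed at each step is given by Lemma 4.2. We obtain $\int R_K\,d\mu_{c_K}\le1$.

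Put $r=(c_K/2)^{1/K}$. By Lemma 4.2 and (2.1),

$$1\ge\Lambda_p(r)^K\mu[0,c_K/2]\ge\big(r^n\Lambda_p(r)\big)^K.$$

Hence $r\le r_p$. ∎

A single function suffices to give the matching lower bound for all safe methods at once.

**Theorem 5.3** For every $0<r<r_p$ there is a nonconstant quasi-convex $f\in\mathcal F$ with the following property. Every safe level method of order $p$, started at $c_0=\max f$, satisfies

$$c_k-c^*\ge(c_0-c^*)\,r^k\qquad(k\ge0).$$

**Proof:** By (4.1), there is a block $\mathbf t\subset(r,1)$ such that the Perron root $\lambda$ of $W(\mathbf t,r\mathbf t)$ satisfies $r^n\lambda<1$. Let $w$ be a positive right Perron vector, and put $\sigma_0=\sum_{j\text{ even}}w_j\delta_{t_j}$.

Every finite signed measure $\eta$ on $[0,1]$ satisfies

$$\eta\equiv\sum_{i=0}^p\Big(\int\ell_i\,d\eta\Big)\delta_{t_i}. \tag{5.2}$$

For $\eta=\sigma_0-S\sigma_0$ all the weights in (5.2) are positive. For even $i$ the weight is $(1-r^n\lambda)w_i$, and for odd $i$ it is $r^n\sum_jw_j|\ell_i(rt_j)|$.

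Put $\sigma=\sigma_0+\epsilon\kappa_0$. For small $\epsilon>0$, the weights remain positive for $\eta=\sigma_0-S\sigma$. Let $\tau$ be the right side of (5.2) for this $\eta$, plus $\epsilon\kappa_0$. Then $\sigma$ and $\tau$ are carried by $(r,1]$, both dominate $\epsilon\kappa_0$, and

$$\sigma\equiv\tau+S\sigma. \tag{5.3}$$

Divide $\sigma$, $\tau$ and $\epsilon$ by the mass of $\sigma$, and define

$$\mu=\sum_{j\ge0}S^j\tau,\qquad\mu^{(k)}=\sum_{j<k}S^j\tau+S^k\sigma.$$

Since $S$ preserves $\equiv$, iteration of (5.3) gives $\mu^{(k)}\equiv\sigma$. Letting $k\to\infty$ gives $\mu\equiv\sigma$. In particular, all these are probability measures.

The measures $\mu$ and $\mu^{(k)}$ coincide above $r^k$. Their restrictions to $[0,r^k]$ are $S^k\mu\equiv S^k\sigma$. Thus

$$\mu\text{ and }\mu^{(k)}\text{ give the same }M_0(c),\dots,M_p(c)\text{ for every }c\ge r^k. \tag{5.4}$$

Furthermore, $\mu^{(k)}$ is carried by $[r^{k+1},1]$ and dominates $\epsilon\kappa$ there. It satisfies $\mu^{(k)}[0,c]\le(c/r)^n$, because $\mu^{(k)}[0,r^j]=r^{nj}$ for $j\le k$. Lemma 2.1 therefore gives functions $f$ and $f_k$ with distributions $\mu$ and $\mu^{(k)}$ and a common Lipschitz constant. All of them have maximum $1$, while $\min f=0$ and $\min f_k=r^{k+1}$.

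Run a safe method on $f$ from $c_0=1$, and suppose that $c_0,\dots,c_k\ge r^k$. By (5.4), the method produces the same levels $c_0,\dots,c_{k+1}$ on $f_k$. Safety on $f_k$ forces $c_{k+1}\ge r^{k+1}$. The assertion follows by induction. ∎

**Corollary 5.4** The least worst-case rate of a safe level method of order $p$ is $r_p$, and Algorithm 5.1 attains it. In particular:

1) ILSM is optimal among safe methods of order $1$. Its rate is the root of $r^{n+1}+r^n=1$.

2) The iteration $c_{k+1}=c_k-v(c_k)/m(c_k)$ is optimal among safe methods of order $2$. Its rate is the root of $r^{n+1}+r^{n/2+1}+r^{n/2}=1$.

3) In the worst case, LVEM is slower than ILSM for $n=1$, equally fast for $n=2$, and faster for $n\ge3$.

**Proof:** The first statement combines Theorems 5.2 and 5.3. For $p=1$, (4.1) gives

$$\Lambda_1(r)=\inf_{r<u<1}\frac{1-ru}{1-u}=1+r,$$

which proves 1). For $p=2$, the algorithm has rate $\rho_2$ by Theorem 3.2, so $r_2=\rho_2$. For 3), compare $r^{n/2+1}$ with $r^n$ in the equations for $\rho_1$ and $r_1$. ∎

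## 6 Asymptotic and numerical results

We now determine $\Lambda_p$ within a factor $4$, uniformly in $p$ and $r$. Let $C_0,C_1,\dots$ be independent standard Cauchy variables. Define

$$\xi_0=\sqrt r,\qquad\xi_{j+1}=\sqrt{\frac r{1+r+\xi_j^2C_j^2}},\qquad g(\xi)=\log\frac{1+\xi}{1-\xi}.$$

**Theorem 6.1** For $0<r<1$, the limit $\gamma(r)=\lim_{K\to\infty}\frac1K\sum_{j<K}\mathbb E\,g(\xi_j)$ exists. For every $p\ge1$,

$$\tfrac14e^{p\gamma(r)}\le\Lambda_p(r)\le e^{p\gamma(r)}.$$

**Proof:** We use the classical Bernstein–Szegő construction; see [11, §2.6]. Let $a<b$, and let $R$ be a polynomial of degree at most $p$, positive on $(-\infty,b]$. Put

$$t(z)=\frac{a-bz^2}{1-z^2}.$$

The polynomial $(1-z^2)^pR(t(z))$ is even, has degree $2p$, and is positive on the imaginary axis. It therefore equals $G(z)G(-z)$, where $G$ has degree $p$, positive coefficients, and all its zeros in the open left half-plane. Define $R^+$ by

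$$(1-z^2)^pR^+(t(z))=\tfrac14\big(G(z)+G(-z)\big)^2.$$

This is a polynomial in $t$ of degree at most $p$, because $1/(1-z^2)$ and $z^2/(1-z^2)$ are affine in $t$.

As $x$ runs from $0$ to $\infty$, the point $t(\mathrm ix)$ runs from $a$ to $b$, and $\arg G(\mathrm ix)$ increases from $0$ to $p\pi/2$. At this point $R^+=R\cos^2\arg G(\mathrm ix)$. Hence

$$0\le R^+\le R\text{ on }[a,b],\qquad R^+=P_{\mathbf t}R, \tag{6.1}$$

where $\mathbf t$ is the block at which the argument is a multiple of $\pi/2$.

As $\xi$ runs over $[0,1)$, the point $t(\xi)$ runs over $(-\infty,a]$. There $0<G(-\xi)\le G(\xi)$, so $R^+$ is positive on $(-\infty,a]$. Poisson's formula for $\log|G(z)/(1+z)^p|$ in the right half-plane gives

$$\log\frac{G(\xi)^2}{(1+\xi)^{2p}}=\mathbb E\log R\big(t(\mathrm i\xi C_0)\big).$$

Consequently

$$-\log4\le\log R^+(t(\xi))-\mathbb E\log R\big(t(\mathrm i\xi C_0)\big)-p\,g(\xi)\le0. \tag{6.2}$$

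Now let $R_0=1$, and let $R_{k+1}=R_k^+$ be formed on $I_k=[r^{k+1},r^k]$. We claim that

$$\lim_{K\to\infty}R_K(0)^{1/K}=\Lambda_p(r). \tag{6.3}$$

Lemma 4.2 gives $R_K(0)^{1/K}\ge\Lambda_p(2^{-1/K}r)$, and the right side tends to $\Lambda_p(r)$.

For the converse, take any block $\mathbf t\subset(r,1)$. By the inequalities in (6.1) and Lagrange's formula, $R_{k+1}\le P_{r^k\mathbf t}R_k$ on $(-\infty,r^{k+1}]$. So the row vectors $u_k=(R_k(r^kt_i))_{i\text{ even}}$ satisfy

$$u_{k+1}\le u_kW(\mathbf t,r\mathbf t),\qquad R_{k+1}(0)\le\sum_{i\text{ even}}u_{k,i}\,\ell_i(0).$$

The upper limit in (6.3) is thus at most $\operatorname{spr}W(\mathbf t,r\mathbf t)$. This proves (6.3).

Relative to $I_k$, the point $0$ is $t(\sqrt r)$. The point of $I_{k+1}$ with coordinate $y$ is $t(\xi)$ with $\xi^2=r/(1+r+y)$. Also, $t(\mathrm ix)$ has coordinate $x^2$ in $I_k$. Applying (6.2) $K$ times therefore gives

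$$-K\log4\le\log R_K(0)-p\sum_{j<K}\mathbb E\,g(\xi_j)\le0.$$

By (6.3), every limit point of $\frac1K\sum_{j<K}\mathbb E\,g(\xi_j)$ lies between $p^{-1}\log\Lambda_p(r)$ and $p^{-1}\log(4\Lambda_p(r))$. These averages do not depend on $p$, so they converge. The stated bounds follow. ∎

**Corollary 6.2**

1) For fixed $n$ and $p\to\infty$, we have $r_p\sim(n\log p/p)^2$.

2) For fixed $p$ and $n\to\infty$, the quantity $n\log(1/r_p)$ tends to $\log\Lambda_p(1-)$, which lies in $[p\log2,\,2p]$.

**Proof:** For $j\ge0$,

$$\sqrt{\frac r{1+r+rC_j^2}}\le\xi_{j+1}\le\sqrt{\frac r{1+r}}.$$

Also $g(\xi)\ge2\xi$, and $g\big(\sqrt{r/(1+r)}\big)=2\operatorname{arsinh}\sqrt r$. Hence $\gamma(r)\le2\sqrt r$, and dominated convergence gives $\gamma(r)\sim2\sqrt r$ as $r\to0$.

1) From $r_p^n(1+r_p)^p\le1$ we get $r_p\to0$. Theorem 6.1 then gives $n\log(1/r_p)\sim2p\sqrt{r_p}$. With $u=r_p^{-1/2}$, this reads $u\log u\sim p/n$. So $u\sim p/(n\log p)$.

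2) We have $n\log(1/r_p)=\log\Lambda_p(r_p)\le2p$, so $r_p\to1$. The assertion follows from Lemma 4.1. ∎

For Algorithm 3.1, equation (3.4) gives in the same way

$$\lim_{n\to\infty}n\log(1/\rho_\omega)=2\log\frac{\omega+\sqrt{\omega^2+4}}2.$$

Table 6.1 lists the rounded worst-case rates, with the rates on a cone in parentheses.

**Table 6.1. Worst-case rates**

| $n$ | ILSM | LVEM | LVEM, doubled step |
|---|---|---|---|
| 1 | 0.618 (0.500) | 0.671 (0.667) | 0.382 (0.333) |
| 2 | 0.755 (0.667) | 0.755 (0.750) | 0.544 (0.500) |
| 3 | 0.819 (0.750) | 0.805 (0.800) | 0.638 (0.600) |
| 10 | 0.936 (0.909) | 0.919 (0.917) | 0.852 (0.833) |
| limit of $\text{rate}^{-n}$ | $2$ | $\big(\frac{1+\sqrt5}2\big)^2$ | $(1+\sqrt2)^2$ |

## 7 Further discussions and conclusions

The variance function does improve the worst case. In high dimension, and as the tolerance tends to zero, the worst-case number of iterations of LVEM is about 72% of that of ILSM. Doubling the step needs no further integral and lowers this figure to about 39%. No safe rule based on $\nu(H_c)$, $m$ and $v$ has a better rate, even if it remembers all earlier data and knows $L$.

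The upper bounds use only the growth condition (2.1). They remain valid, with any real $\alpha>0$ in place of $n$, whenever the normalized distribution satisfies $\mu[0,c]\ge c^\alpha$ on $[0,1]$.

Two restrictions matter. First, we count iterations with exact integrals and do not estimate the cost of computing them. Second, the lower bound needs safety. A method allowed to visit empty level sets can bisect on the condition $\nu(H_c)>0$ and halve its error bound at each step in any dimension. A Monte Carlo implementation, however, cannot certify that a level set is empty. The best rate under a fixed number of samples per iteration is not determined here.
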